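# Inverting the Bellman Equation without O-Minimality: From Action Gaps to Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Letcher, Richardson and Foerster proved that the transition kernel of a finite MDP is generically determined by the $Q$-values of any set of goals whose rewards span the state space. The hardest clause of their theorem concerns entropy-regularised policies with a small entropy coefficient $\alpha$. Its proof rests on Wilkie's theorem that the real exponential field is o-minimal. We give a short proof of the whole theorem using only undergraduate algebra and analysis. The main step is to write the regularised policy as an analytic function of the weights $e^{-\delta/\alpha}$, where $\delta$ ranges over the action gaps of the unregularised problem. In these variables, both $\alpha=0$ and $\alpha=\infty$ are points of analyticity. For small $\alpha$, the relevant determinant is therefore a convergent series of real exponentials, whose first non-zero term fixes its sign.

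## 1 Introduction

**Motivation.** Each goal on which an agent is trained contributes one linear equation, the Bellman equation, for each unknown next-state distribution. These equations determine the dynamics whenever their coefficient matrix $M^\pi$ has full column rank. The main theorem of Letcher et al. [1, Theorem 1] says that this happens for almost every discount factor, kernel, reward and policy. It also happens for the optimal entropy-regularised policy whenever $\alpha$ is small enough or large enough.

The small-$\alpha$ claim is the difficult one. Continuity does not give it, because the limiting matrix can be singular (Section 5). Analyticity on $(0,\infty)$ does not give it either, because zeros could accumulate at $0$, as those of $\sin(1/\alpha)$ do. The proof in [1] excludes this by showing that the determinant is first-order definable in $(\mathbb R,<,+,\cdot,\exp)$ and applying a deep theorem of model theory [3]. This raises two questions:

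1. *Is there an elementary reason why the determinant cannot oscillate?*
2. *How does it behave as $\alpha\to0$?*

One change of variables answers both.

**Contributions.**

1. *An elementary proof.* We prove the full theorem (Theorem 1), including the refinements in [1, Propositions 1 and 2]. Definability and Wilkie's theorem are replaced by taking the leading term of a series. There is one supporting lemma, and ties between optimal actions need no separate treatment.
2. *Asymptotics.* The same argument gives $\det M^{\pi^\alpha}\sim c\,e^{-\lambda/\alpha}$, where $\lambda$ is a sum of action gaps (Corollary 1).

**Limitations.** The theorem is due to [1], and our new argument concerns its entropy clause. The other clauses already had elementary proofs, which we condense. We do not revisit the separate results of [1] on deterministic, sparse or continuous MDPs.

## 2 Problem Setting

There are $n$ states, $m$ actions and $L$ goals. The letters $i,k$ index states, $j$ indexes actions and $l$ indexes goals.

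**Goal-conditioned values.** Let $P_{ij}\in\mathbb R^n$ be the distribution of the next state after action $j$ in state $i$, and let $\gamma\in[0,1)$ be the discount factor. Goal $l$ has a reward vector $r_l\in\mathbb R^n$, paid on arrival in a state, and a policy $\pi_l=(\pi_{lij})$. The matrix $R$ has rows $r_l$. The goals are *diverse* if $\operatorname{rank}R=n$, and $\pi$ is *unconditional* if $\pi_l$ is the same for all $l$. The values of $\pi$ satisfy

$$
Q^\pi_{lij}=P_{ij}\cdot M^\pi_l,\qquad M^\pi_l:=r_l+\gamma V^\pi_l,\qquad V^\pi_{li}=\sum_j\pi_{lij}Q^\pi_{lij}. \tag{1}
$$

**Identifiability.** Let $M^\pi\in\mathbb R^{L\times n}$ have rows $M^\pi_l$, and write $Q^\pi_{ij}=(Q^\pi_{lij})_l$. Then $M^\pi$ can be computed from $(R,\gamma,\pi,Q^\pi)$, and every kernel consistent with these data solves $M^\pi P_{ij}=Q^\pi_{ij}$. Hence the data determine $P$ whenever $\operatorname{rank}M^\pi=n$.

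**Optimal policies.** We use the following standard facts [4, Chapter 6]. The optimal values satisfy $Q^*_{lij}=P_{ij}\cdot(r_l+\gamma V^*_l)$ and $V^*_{li}=\max_jQ^*_{lij}$. A policy is *optimal* if $V^\pi=V^*$, and some deterministic policy is optimal. The *action gaps* are

$$
\delta_{lij}:=V^*_{li}-Q^*_{lij}\ge0 .
$$

For every goal and state, at least one action has gap zero.

**Entropy-regularised policies.** For $\alpha>0$, the optimal entropy-regularised policy is

$$
\pi^\alpha_{lij}=\exp\!\left(\frac{P_{ij}\cdot(r_l+\gamma U_l)-U_{li}}{\alpha}\right), \tag{2}
$$

where the soft value $U_l\in\mathbb R^n$ is the unique vector making these numbers sum to one over $j$ for every $i$. This condition is the soft Bellman equation [5]. As in [1], the matrix $M^{\pi^\alpha}$ is formed from the ordinary values (1) of this policy.

## 3 Main Results

**Notation.** Matrix norms are operator norms, so $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_\infty$ the largest absolute row sum. Each of $\gamma,P,R,\pi$ ranges over a convex set, and "almost every" refers to Lebesgue measure on its affine hull.

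An array $\hat Q$ is *$\epsilon$-approximate* if $\max_{i,j}\|\hat Q_{ij}-Q^\pi_{ij}\|_1\le\epsilon$. From it we form $\hat V_{li}=\sum_j\pi_{lij}\hat Q_{lij}$, the matrix $\hat M=R+\gamma\hat V$, and the estimator $\hat P_{ij}=\hat M^+\hat Q_{ij}$, where $+$ denotes the pseudo-inverse. Finally, set

$$
\mu:=\max_i\sum_j\max_l\pi_{lij}.
$$

We always have $\mu\le m$, and $\mu=1$ for unconditional policies.

**Theorem 1** (Finite MDPs, after [1, 2])**.** *Let $L\ge n$.*

*(a) **Exact values.** In each item below, fix the other parameters arbitrarily, with diverse goals whenever $R$ is fixed. Then $M^\pi$ has rank $n$, so that the $Q$-values determine $P$:*

- *(i) for all but at most $n(n-1)$ discount factors $\gamma$;*
- *(ii) for almost every kernel $P$;*
- *(iii) for almost every reward matrix $R$;*
- *(iv) for almost every policy $\pi$;*
- *(v) for $\pi=\pi^\alpha$, for all but finitely many $\alpha>0$.*

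*Items (i)–(iii) also hold when $\pi$ is an optimal policy that varies with the parameter, with at most $m^{n^2}n(n-1)$ exceptions in (i). In particular, the rank is $n$ for all $\gamma$ close enough to $0$ or $1$ in (i), and for all small enough or large enough $\alpha$ in (v).*

*(b) **Approximate values.** Let $\hat Q$ be $\epsilon$-approximate. If $\hat M$ has rank $n$, then for all $i,j$,*

$$
\|\hat P_{ij}-P_{ij}\|_1\le\|\hat M^+\|_1(1+\gamma\mu)\,\epsilon .
$$

*If $L=n$, the matrix $M^\pi$ is invertible, and $\kappa:=\|(M^\pi)^{-1}\|_1$ satisfies $\epsilon\gamma\mu\kappa<1$, then $\hat M$ is invertible and*

$$
\|\hat P_{ij}-P_{ij}\|_1\le\frac{\epsilon\kappa(1+\gamma\mu)}{1-\epsilon\gamma\mu\kappa}.
$$

*If $L=n$, the goals are diverse and $\pi$ is unconditional, then $M^\pi$ is invertible and $\kappa\le(1+\gamma)\|R^{-1}\|_1$.*

*(c) **Lower bound.** Let $n,m\ge2$ and $R=I$. There is an unconditional policy for which every estimator based on $\epsilon$-approximate $Q$-values has worst-case $\ell_1$ error at least $\min\{1,(1+\gamma)\epsilon\}$.*

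Taking $L=n$ and using $\mu\le m$ in (a) and (b) gives [1, Theorem 1]. For an unconditional policy and $R=I$, part (b) gives the bound $\epsilon(1+\gamma)^2/(1-\epsilon\gamma(1+\gamma))$ of [1, Proposition 2]. The pseudo-inverse bound, with $m$ in place of $\mu$, is stated in the expanded version [2, Section 4.1]. We include (c) because a lower bound accompanies the theorem in both versions.

The proof of (v) also gives a rate.

**Corollary 1** (Small $\alpha$)**.** *Let $L=n$, with diverse goals. There are $c\neq0$ and a non-negative integer combination $\lambda$ of the action gaps such that, as $\alpha\to0$,*

$$
\det M^{\pi^\alpha}=(c+o(1))\,e^{-\lambda/\alpha}\qquad\text{and}\qquad\|(M^{\pi^\alpha})^{-1}\|_1=O(e^{\lambda/\alpha}).
$$

Both results are proved in Appendix A. Table 1 compares the two proofs of the entropy clause.

Table 1: Ingredients in the proof of Theorem 1(a)(v).

| Step | Proof in [1] | This proof |
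|---|---|---|
| Analytic dependence | Contraction, implicit function theorem | The same, in rescaled variables |
| Determinant not identically zero | Limit of $\pi^\alpha$ as $\alpha\to\infty$ | Evaluation at $1/\alpha=0$ |
| No zeros for large $\alpha$ | Definability, Wilkie's theorem | The same evaluation |
| No zeros for small $\alpha$ | Definability, Wilkie's theorem | Leading term of a series |

## 4 Method

**Warmup.** Let $P^{\pi_l}$ be the stochastic matrix whose $i$th row is $\sum_j\pi_{lij}P_{ij}$. The matrix $B_l:=I-\gamma P^{\pi_l}$ is invertible, since $\|\gamma P^{\pi_l}\|_\infty<1$. Equation (1) gives $M^\pi_l=r_l+\gamma P^{\pi_l}M^\pi_l$, so

$$
M^\pi_l=B_l^{-1}r_l. \tag{3}
$$

In particular, for $n$ diverse goals,

$$
B_1=\dots=B_n=B\quad\Longrightarrow\quad M^\pi=R\,(B^\top)^{-1}\text{ is invertible.} \tag{4}
$$

After clearing denominators, $\det M^\pi$ is a polynomial. Items (i)–(iv) thus need only one invertible instance each.

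**Changing variables.** Equation (2) divides by $\alpha$, so the implicit function theorem cannot be applied to it at $\alpha=0$. We subtract the unregularised solution and rescale. Put $\beta=1/\alpha$ and $w_l=\beta(U_l-V^*_l)$. Since $P_{ij}\cdot(r_l+\gamma V^*_l)-V^*_{li}=-\delta_{lij}$, equation (2) becomes

$$
\pi^\alpha_{lij}=t_{lij}\,\exp(\gamma P_{ij}\cdot w_l-w_{li}),\qquad t_{lij}:=e^{-\beta\delta_{lij}}. \tag{5}
$$

Now $\alpha$ enters only through the weights $t$, and $w$ is whatever normalises the policy. At $\beta=0$ all weights equal $1$. As $\beta\to\infty$ they tend to the indicator of the optimal actions. At both ends every state keeps an action of positive weight, which is all that the implicit function theorem will need.

## 5 Example

The following MDP shows that the exponent $\lambda$ in Corollary 1 can be positive. Take two states and two actions, with action $j$ always leading to state $j$. Let $\gamma=1/2$, $r_1=(1,0)$ and $r_2=(-3,-1)$. These goals are diverse.

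Values do not depend on the current state, so $\pi^\alpha_{lij}\propto e^{r_{lj}/\alpha}$. Each row of $M^{\pi^\alpha}$ is $r_l$ shifted by the expected one-step reward for goal $l$. With $p=(1+e^{1/\alpha})^{-1}$ and $q=(1+e^{2/\alpha})^{-1}$, we get

$$
M^{\pi^\alpha}=\begin{pmatrix}2-p&1-p\\-4-2q&-2-2q\end{pmatrix},\qquad\det M^{\pi^\alpha}=-2(p+q)\sim-2e^{-1/\alpha}.
$$

The matrix is invertible for every $\alpha>0$, but its limit as $\alpha\to0$ is singular.

## 6 Related Work

**World models from values.** The closest work is [1]. From it we take the identity (3), the four invertible instances, the reduction to deterministic optimal policies, and the pairing of a contraction with the analytic implicit function theorem. Part (b) is the standard perturbation estimate for linear systems, as it is there. Our comparison of proofs is with [1]; from the expanded version [2] we use only the statements in the main text. Batra [6] studies the different problem of identifying $P$ from optimal actions alone.

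**Small regularisation.** Subtracting the optimum and dividing by the regularisation parameter is a known device. Cominetti and San Martín [7] used it to describe the exponential penalty trajectory of a linear program up to an exponentially small error, and Weed [8] gave non-asymptotic bounds for entropic linear programs. For MDPs, Müller and Cayci [9] proved exponential convergence of regularised policies, with matching lower bounds. A convergence rate alone does not exclude zeros of a determinant that tends to zero, because the first-order terms may cancel. This is why we use a full convergent expansion.

**Finitely many sign changes.** Combining rationality in $\gamma$ with the finiteness of the set of deterministic policies goes back to Blackwell [10]. The leading-term argument is the classical proof of uniqueness for general Dirichlet series [11].

## 7 Conclusion

Generic identifiability from $Q$-values follows from two properties of one determinant. It is rational in $(\gamma,P,R,\pi)$, and for regularised policies it is analytic in the weights $e^{-\delta/\alpha}$, including at both ends of the range of $\alpha$.

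**Future directions.** Neither this proof nor that of [1] gives an explicit bound on the number of exceptional $\alpha$. It would also be useful to bound $\lambda$, which controls how accurate $Q$-values must be for part (b) to apply when $\alpha$ is small.

## A Proofs

Call a function on $X\subseteq\mathbb R^d$ *analytic* if, around each point of $X$, it agrees on $X$ with a power series that converges absolutely on a full neighbourhood of that point. Besides the contraction mapping theorem, we use these textbook facts (see [12] for the last two).

- A non-zero polynomial on an affine space vanishes only on a null set.
- Compositions of analytic functions are analytic. An analytic function on $\mathbb R$ that is not identically zero has finitely many zeros in each bounded interval.
- *Implicit function theorem.* Let $G(t,w)$ be analytic on a neighbourhood of $(t^0,w^0)$, with $G(t^0,w^0)=0$ and $D_wG(t^0,w^0)$ invertible. Then $G(t,w(t))=0$ for some analytic $w(t)$ defined on a neighbourhood of $t^0$, with $w(t^0)=w^0$.

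### A.1 Proof of Theorem 1(a)

Row $l$ of $M^\pi$ involves no goal other than $l$. We may therefore assume $L=n$, keeping $n$ goals with independent rewards, or the first $n$ goals in (iii). Null sets remain null when the discarded coordinates are restored.

**Items (i)–(iv).** By (3), $M^\pi$ is singular exactly when

$$
D:=\det M^\pi\prod_{l}\det B_l=\det\big(\operatorname{adj}(B_1)r_1,\dots,\operatorname{adj}(B_n)r_n\big) \tag{6}
$$

vanishes. This is a polynomial in $(\gamma,P,R,\pi)$, of degree at most $n(n-1)$ in $\gamma$. It therefore suffices to find one value of the varying parameter at which $M^\pi$ is invertible. By (4), we can take $\gamma=0$ in (i), the kernel $P_{ij}=e_i$ in (ii), and any unconditional policy in (iv). In (iii), take $r_l=B_le_l$, which gives $M^\pi=I$.

For an optimal policy, $M^\pi=R+\gamma V^*$ equals the matrix of one of the $m^{n^2}$ deterministic policies. The exceptional set is thus contained in the union of their exceptional sets.

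**Item (v).** Let $T$ and $\sigma$ be as in Lemma 1 below. For $t=(t_1,\dots,t_n)\in T^n$, let $F(t)$ be $\det M^\pi$ for the policy $\pi_l=\sigma(t_l)$. By (6), $\det M^\pi$ is a rational function of $\pi$ whose denominator is non-zero at every policy. So $F$ is analytic on $T^n$. Define

$$
t(\beta):=\big(e^{-\beta\delta_{lij}}\big)_{l,i,j}\in T^n,\qquad f(\beta):=F(t(\beta))\qquad(\beta\in\mathbb R).
$$

By (5) and the uniqueness in Lemma 1, $f(1/\alpha)=\det M^{\pi^\alpha}$. We must show that $f$ has finitely many positive zeros.

*Bounded $\beta$.* The function $f$ is analytic on $\mathbb R$. At $\beta=0$ all goals have the same weights and hence the same policy, so $f(0)\ne0$ by (4). Thus $f$ has finitely many zeros in each bounded interval.

*Large $\beta$.* Let $t^\infty_{lij}=\mathbf 1[\delta_{lij}=0]$. Every state has an optimal action for every goal, so $t^\infty\in T^n$. List the positive gaps as $d=(d_1,\dots,d_N)$. The non-zero entries of $t(\beta)-t^\infty$ are exactly $e^{-\beta d_1},\dots,e^{-\beta d_N}$, and they tend to $0$. Substituting them into the power series of $F$ at $t^\infty$ gives, for some $\beta_0$, an absolutely convergent expansion

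$$
f(\beta)=\sum_{\nu\in\mathbb Z_{\ge0}^N}c_\nu\,e^{-\beta\,\nu\cdot d}\qquad(\beta\ge\beta_0).
$$

The entries of $d$ are positive, so only finitely many $\nu$ have $\nu\cdot d$ below any given bound. We can therefore collect equal exponents, drop zero coefficients and write

$$
f(\beta)=\sum_{q\ge0}b_q\,e^{-\lambda_q\beta},\qquad\lambda_0<\lambda_1<\cdots,\qquad b_q\neq0 .
$$

This sum may be finite, but it is not empty, because $f$ vanishes on no interval. As $\beta\to\infty$,

$$
\big|e^{\lambda_0\beta}f(\beta)-b_0\big|\le\sum_{q\ge1}|b_q|\,e^{-(\lambda_q-\lambda_0)\beta}\longrightarrow0, \tag{7}
$$

since the right-hand sum is finite at $\beta_0$ and each term decreases to $0$. Hence $f(\beta)\ne0$ for all large $\beta$. $\square$

#### A.1.1 Supporting Result

**Lemma 1** (Normalising weights)**.** *Let $T$ be the set of non-negative $n\times m$ matrices with no zero row. For each $t\in T$ there is a unique $w\in\mathbb R^n$ such that*

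$$
\sigma(t)_{ij}:=t_{ij}\exp(\gamma P_{ij}\cdot w-w_i)
$$

*sums to one over $j$ for every $i$. The resulting map $\sigma$ is analytic on $T$.*

*Proof.* The condition on $w$ says that $w=\Phi(t,w)$, where

$$
\Phi_i(t,w)=\log\sum_jt_{ij}\exp(\gamma P_{ij}\cdot w).
$$

For $t\in T$, row $i$ of the Jacobian $D_w\Phi$ is $\gamma$ times a convex combination of the probability vectors $P_{ij}$. So $\|D_w\Phi\|_\infty=\gamma<1$ for all $w$. It follows that $\Phi(t,\cdot)$ is a contraction, with a unique fixed point $w(t)$, and that $I-D_w\Phi$ is invertible.

Fix $t^0\in T$. The sums inside the logarithms are positive at $(t^0,w(t^0))$, so $\Phi$ is analytic on a full neighbourhood of this point, even if $t^0$ has zero entries. The implicit function theorem gives an analytic solution of $w-\Phi(t,w)=0$ near $t^0$. By uniqueness of the fixed point, it equals $w(t)$ for $t\in T$. Hence $w$, and with it $\sigma$, is analytic on $T$. $\square$

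### A.2 Proof of Theorem 1(b)

Write $M=M^\pi$, $Q=Q^\pi$ and $E=\hat M-M$, so that $E_{lk}=\gamma\sum_j\pi_{lkj}(\hat Q_{lkj}-Q_{lkj})$. Then

$$
\|E\|_1\le\gamma\max_k\sum_j\big(\max_l\pi_{lkj}\big)\|\hat Q_{kj}-Q_{kj}\|_1\le\gamma\mu\epsilon .
$$

If $\hat M$ has rank $n$, then $\hat M^+\hat M=I$. Together with $MP_{ij}=Q_{ij}$, this gives

$$
\hat P_{ij}-P_{ij}=\hat M^+\big(\hat Q_{ij}-Q_{ij}-EP_{ij}\big).
$$

The bracket has $\ell_1$ norm at most $(1+\gamma\mu)\epsilon$, which proves the first bound.

For the second, note that $\|\hat Mx\|_1\ge(\kappa^{-1}-\gamma\mu\epsilon)\|x\|_1$ for every $x$. If $\epsilon\gamma\mu\kappa<1$, then $\hat M$ is invertible with $\|\hat M^{-1}\|_1\le\kappa/(1-\epsilon\gamma\mu\kappa)$. Substitute this into the first bound.

For unconditional $\pi$, (4) gives $M^{-1}=B^\top R^{-1}$, and $\|B^\top\|_1=\|B\|_\infty\le1+\gamma$. $\square$

### A.3 Proof of Theorem 1(c)

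Let $\pi$ always take action $1$, and let this action swap states $1$ and $2$ and fix the others. This determines $M=M^\pi$. Put $u=(e_1+e_2)/2$, $v=(e_1-e_2)/2$ and $\theta=\min\{1,(1+\gamma)\epsilon\}$. Then $\|v\|_1=1$, and (4) gives $Mv=v/(1+\gamma)$.

Complete the kernel in two ways, by setting $P^\pm_{ij}=u\pm\theta v$ for $j\ge2$. Let $\hat Q_{i1}$ be exact, and let $\hat Q_{ij}=Mu$ for $j\ge2$. This array is $\epsilon$-approximate for both kernels, since $\|\theta Mv\|_1\le\epsilon$. But $\|P^+_{i2}-P^-_{i2}\|_1=2\theta$, so any estimate is at distance at least $\theta$ from one of them. $\square$

### A.4 Proof of Corollary 1

The first claim is (7), with $c=b_0$ and $\lambda=\lambda_0$. By (3), the entries of $M^{\pi^\alpha}$ are at most $\max_{l,k}|R_{lk}|/(1-\gamma)$ in absolute value, uniformly in $\alpha$. The second claim then follows from $M^{-1}=\operatorname{adj}(M)/\det M$. $\square$
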